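\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\risk}{\mathcal R}
\newcommand{\Bl}{\underline B}
\newcommand{\Bu}{\bar B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
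\DeclareMathOperator{\sign}{sign}

\title{Doob's Guidance without the Curse of Dimensionality\\ via Log-Sobolev Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference-time alignment steers a frozen diffusion model toward a reward-tilted distribution by adding a learned drift, Doob's guidance. The known nonparametric rates for learning this drift have in their exponent the dimension of the data, or of a subspace containing it. In this work, we show that isoperimetry can take the place of low dimensionality. Let the reference be any mixture of $M$ measures on $\R^d$ that satisfy a log-Sobolev inequality, and fix an early-stopping time. Given the reference model, the guidance of every bounded measurable reward can be estimated from $n$ reward evaluations at the rate $(M/n)^{c/\log d}$. Polynomially many evaluations therefore reach any fixed accuracy. We determine the optimal constant $c$ and show that the Gaussian reference is asymptotically least favorable. A Poincar\'e inequality does not suffice, and polynomial approximation can fail up to degree $\Omega(d)$. Finally, we remove the pre-trained model. If the components also have one-sided Lipschitz scores, then $M\exp\{O(\log^3(d/\eps))\}$ samples determine the early-stopped target to total variation error $\eps$, while $\exp\{\Omega(\log^2d)\}$ samples are necessary. All guarantees concern sample size, not running time.
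\end{abstract}

\section{Introduction}

Diffusion models \citep{song} are usually trained once and then reused for many tasks. In posterior sampling, reward-guided generation and transfer learning, the task is described by a weight function $w$. The desired law is the tilt $q_0\propto wp_0$ of the reference law $p_0$. Doob's $h$-transform produces this tilt without changing the reference score: one adds the drift $\nabla\log h_t$, where $h_t$ is the conditional expectation of $w$ given the noisy state.

There are two principled ways to obtain this drift. The first simulates it during generation \citep{doit}. Like rejection sampling, this calls the reward again for every generated sample. The second learns it once from a fixed budget of reward evaluations \citep{dhariwal,chang}, which is preferable when each evaluation is an experiment or a human judgment. The basic statistical question is how large this budget must be.

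\citet{chang} gave an answer for arbitrary bounded weights. Their gradient-regularized estimator has squared guidance error $n^{-2/(d+8)}$ up to logarithms, and $d$ can be replaced by $d^*$ when the data lie in a $d^*$-dimensional subspace. \citet{weirdo} removed the regularization bias and obtained $n^{-2(\beta-1)/(2(\beta-1)+d)}$ for a smoothness index $\beta$, with constants depending on $d$ and $\beta$. For full-dimensional data, neither bound is informative when $n$ is polynomial in $d$.

For log-concave measures, polynomial approximation offers a way around this difficulty. \citet{bk} showed that Lipschitz functions can be learned at the rate $\log d/\log n$ when polynomials approximate them as well as in Gaussian space. That approximation property is now known for all strongly log-concave measures \citep{jackson}; see also \citet{cgmv} and \citet{easier}. Convexity, however, is a strong requirement for a generative model. It is lost under mixtures and under nonlinear generators.

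We show that a log-Sobolev inequality alone reduces the $d$ in the exponent to $\log d$. The estimator expands the reward in features determined by the reference model, and hypercontractivity limits how many of these features survive the noise. The same count, combined with a covering argument along Langevin dynamics, shows that the reference itself can be learned from quasi-polynomially many samples when its score is one-sided Lipschitz.

\subsection{Contributions}
\begin{enumerate}[label=(\roman*)]
\item We bound the singular values of the map from weights to Doob's $h$-functions for every mixture of log-Sobolev measures (Theorem~\ref{thm:spectrum}). This gives the guidance rate $(M/n)^{c/\log d}$, with no convexity, smoothness or low-dimensionality assumption (Theorem~\ref{thm:rate}). For Lipschitz weights, no early stopping is needed (Corollary~\ref{cor:lip}).
\item We prove that the exponent is minimax optimal for $M=1$, including its constant, even against adaptive reward queries (Theorem~\ref{thm:lower}). We also show that a Poincar\'e inequality is insufficient, and that Doob's $h$-function of a log-Sobolev reference can be far from all polynomials of degree $cd$ (Propositions~\ref{prop:poincare} and~\ref{prop:poly}).
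\item We prove that, after Gaussian smoothing, log-Sobolev measures with one-sided Lipschitz scores have quasi-polynomial metric entropy (Theorem~\ref{thm:entropy}). The tilted distribution can then be learned from quasi-polynomially many samples with no pre-trained model, and polynomially many do not suffice (Theorem~\ref{thm:scratch}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:method} defines the estimator. Section~\ref{sec:conv} gives its convergence rate and the lower bounds. Section~\ref{sec:scratch} treats an unknown reference, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a tensor. The standard Gaussian measure on $\R^d$ is $\gamma_d$, and $F_\sharp\nu$ is the image of $\nu$ under $F$. We set $\log_+x=\max(\log x,0)$ and $\sign0=1$. A probability measure $\nu$, which need not have a density, satisfies $\LSI(A)$ if
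\[
\Ent_\nu(f^2):=\int f^2\log\frac{f^2}{\int f^2\dd\nu}\dd\nu\le2A\int|\nabla f|^2\dd\nu
\]
for all smooth bounded $f$. It has Poincar\'e constant at most $A$ if $\Var_\nu f\le A\int|\nabla f|^2\dd\nu$ for the same functions.

\section{Preliminaries on Diffusion Models and Doob's Transform}\label{sec:prelim}

\subsection{Forward process and Doob's operator}
The forward process is $\mathrm dX_t=-X_t\dd t+\sqrt2\dd B_t$ with $X_0\sim p_0$, where $p_0$ has a finite second moment. Its marginal $p_t$ is the law of $\mu_tX_0+\sigma_t\xi$, where $\xi\sim\gamma_d$ is independent of $X_0$ and
\[
\mu_t=e^{-t},\qquad\sigma_t^2=1-e^{-2t},\qquad a_t:=\mu_t/\sigma_t.
\]
All functions are indexed by the forward time $t$. Define
\[
P_tg(x)=\E\,g(\mu_tx+\sigma_t\xi),\qquad Q_tf(y)=\E\{f(X_0)\mid X_t=y\}.
\]
The operators $P_t:L^2(p_t)\to L^2(p_0)$ and $Q_t:L^2(p_0)\to L^2(p_t)$ are adjoint contractions. We call $Q_t$ \emph{Doob's operator}.

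\subsection{Problem setup}
Let $w:\R^d\to[\Bl,\Bu]$ be a Borel function, where $0<\Bl\le\Bu<\infty$, and set $\kappa=\Bu/\Bl$. The target is $q_0=wp_0/Z$ with $Z=\int w\dd p_0$. Doob's $h$-function is $h_t=Q_tw$, and the forward marginals of the target are $q_t=h_tp_t/Z$. Given a vector field $\hat g_t$, the controllable diffusion is
\begin{equation}\label{eq:sde}
\mathrm dY_u=\{Y_u+2\nabla\log p_{T-u}(Y_u)+2\hat g_{T-u}(Y_u)\}\dd u+\sqrt2\dd B_u .
\end{equation}
If $\hat g_t=\nabla\log h_t$ and $Y_0\sim q_T$, then $Y_u\sim q_{T-u}$. For an early-stopping time $T_0\ge0$, we measure the guidance error by
\begin{equation}\label{eq:risk}
\risk_{T_0}(\hat g;w)=\int_{T_0}^\infty\|\hat g_t-\nabla\log h_t\|_{L^2(q_t)}^2\dd t .
\end{equation}

In Sections~\ref{sec:method} and~\ref{sec:conv}, the pre-trained model is exact, so $p_0$ is known. An \emph{$n$-query learner} evaluates $w$ at $n$ points, which may be chosen adaptively and at random, and then outputs $\hat g$.

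\section{Spectral Doob's Matching}\label{sec:method}

\subsection{From values to guidance}
A small error in $h_t$ does not by itself control the error in $\nabla h_t$, which is why \citet{chang} add a gradient penalty. When the reference is known, one can instead estimate $h_{T_0}$ alone and propagate it by conditional expectation. The following form of de Bruijn's identity shows that this is stable. A related energy identity is used by \citet{weirdo}.

\begin{proposition}[Stability]\label{prop:stab}
Let $T_0\ge0$, and let $\tilde h:\R^d\to[\Bl,\Bu]$ be Borel. For $t>T_0$, set $\tilde h_t(y)=\E\{\tilde h(X_{T_0})\mid X_t=y\}$ and $\hat g_t=\nabla\log\tilde h_t$. Let $\tilde q$ be the probability measure proportional to $\tilde hp_{T_0}$. Then
\[
\risk_{T_0}(\hat g;w)=\KL(q_{T_0}\|\tilde q)\le\Bl^{-2}\|\tilde h-h_{T_0}\|_{L^2(p_{T_0})}^2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:method}.

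\subsection{A summary of the procedure}\label{sec:proc}
Fix $T_0>0$, and suppose that $Q_{T_0}$ is compact, as it is under the assumption below. Let $s_1\ge s_2\ge\cdots$ be its singular values. For the nonzero ones, choose orthonormal systems with $Q_{T_0}\phi_j=s_j\psi_j$ and $P_{T_0}\psi_j=s_j\phi_j$.
\begin{enumerate}
\item Draw $X^1,\dots,X^n$ independently from $p_0$, and evaluate $w$ at these points.
\item Set $\hat h=\sum_{j\le n,\,s_j>0}\hat c_j\psi_j$, where $\hat c_j=n^{-1}\sum_{i=1}^nw(X^i)P_{T_0}\psi_j(X^i)$.
\item Clip $\hat h$ to $[\Bl,\Bu]$ to obtain $\tilde h$, and output the field $\hat g$ of Proposition~\ref{prop:stab}.
\end{enumerate}
Step 2 minimizes $\|h\|^2_{L^2(p_{T_0})}-\frac2n\sum_iw(X^i)P_{T_0}h(X^i)$ over the span of the first $n$ functions $\psi_j$. Up to a constant, this is the least-squares Doob's matching loss, with every average that does not involve the reward computed exactly. There is no tuning parameter.

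Expansions in the singular functions of a conditional expectation are classical \citep{ace} and are common in representation learning \citep{haochen}. We claim no novelty for the estimator. The issue is how fast $s_j$ decays in high dimension.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Assumptions}
\begin{assumption}[Log-Sobolev mixture]\label{ass:lsi}
There are $A\ge1$ and $1\le D\le d$ such that $p_0=\sum_{i=1}^M\alpha_ip_0^{(i)}$ is a mixture of probability measures, each satisfying $\LSI(A)$ and $\tr\Cov(p_0^{(i)})\le AD$.
\end{assumption}

The trace bound always holds with $D=d$. It holds with $D=d^*$ if each component lies in some affine subspace of dimension $d^*$. The weights and locations of the components are arbitrary, and the learner need not know the decomposition.

Admissible components include strongly log-concave measures and their bounded perturbations. They also include the output law of every $\sqrt A$-Lipschitz generator with standard Gaussian input of any dimension. For $t>0$, define
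\begin{equation}\label{eq:m}
\rho_t=Aa_t^2,\qquad\eta_t=\frac{\rho_t}{1+\rho_t},\qquad
m_t=1+\left\lceil\frac{\log_+(4D\rho_t)}{\log(1/\eta_t)}\right\rceil .
\end{equation}

\subsection{The spectrum of Doob's operator}\label{sec:spec}

\begin{theorem}[Spectral decay]\label{thm:spectrum}
Suppose Assumption~\ref{ass:lsi} holds. For every $t>0$, the operator $Q_t$ is compact, and its singular values satisfy
\[
\sum_{j\ge1}s_j^{2m_t}\le eM .
\]
\end{theorem}

The proof is in Appendix~\ref{app:spec}. The sum $\sum_js_j^2$ is exponentially large in $d$ even for a Gaussian reference. However, noising and denoising are both hypercontractive. After $O(\log d)$ alternations, the transition kernel has bounded Hilbert--Schmidt norm.

The ingredients have clear precedents. They are the argument of \citet{gross}, its use for mixing times by \citet{dsc}, and eigenvalue counting by traces as in \citet{abs}. The factor $\eta_t$ is the entropy contraction factor of each half-step of the proximal sampler \citep{ccsw}. Spectral consequences of hypercontractivity for diffusion generators are studied by \citet{milman}.

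The theorem also bounds the number of features needed to approximate Sobolev functions.

\begin{lemma}[Approximation in $H^1$]\label{lem:width}
Suppose Assumption~\ref{ass:lsi} holds, and let $t,\Lambda>0$ satisfy $2\Lambda\sigma_t^2\le1$. There is a subspace $E\subset L^2(p_t)$ with $\dim E\le e^3M(4AD/\sigma_t^2)^{2A\Lambda}$ such that every locally Lipschitz $g\in L^2(p_t)$ satisfies
\[
\dist_{L^2(p_t)}(g,E)^2\le\Lambda^{-1}\|\nabla g\|_{L^2(p_t)}^2 .
\]
\end{lemma}

\subsection{Error bounds for the guidance and the controllable diffusion}\label{sec:rate}

\begin{theorem}[Convergence rate of the guidance]\label{thm:rate}
Suppose Assumption~\ref{ass:lsi} holds, and let $T_0>0$. For every $n\ge1$ and every Borel $w:\R^d\to[\Bl,\Bu]$, the estimator of Section~\ref{sec:proc} satisfies
\begin{equation}\label{eq:rate}
\E\,\risk_{T_0}(\hat g;w)\le2\kappa^2\Big(\frac{eM}n\Big)^{1/m_{T_0}}.
\end{equation}
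Moreover, let $T>\max(1,T_0)$, and start \eqref{eq:sde} from $\gamma_d$. Let $\hat q$ be the law of $Y_{T-T_0}$ given the training sample. Then
\begin{equation}\label{eq:sampler}
\E\,\KL(q_{T_0}\|\hat q)\le2\kappa^2\Big(\frac{eM}n\Big)^{1/m_{T_0}}+e^{-2T}\big(d+\kappa\,\E|X_0|^2\big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:rate}. By \eqref{eq:m}, the guidance error is at most $\eps\in(0,1)$ once
\[
n\ge eM\Big(\frac{2\kappa^2}\eps\Big)^2\max\{1,4D\rho_{T_0}\}^{\log(2\kappa^2/\eps)/\log(1/\eta_{T_0})}.
\]
For fixed $A,T_0,\kappa,\eps$, this is linear in the number of components and polynomial in the dimension. For Lipschitz weights, a variant of the estimator needs no early stopping.

\begin{corollary}[No early stopping]\label{cor:lip}
Suppose Assumption~\ref{ass:lsi} holds. Let $\ell>0$, $\eps\in(0,1)$ and $\Lambda=1+12\ell^2/(\Bl^2\eps)$. If
\[
n\ge41M\kappa^2\eps^{-1}(8Ad^2\Lambda)^{2A\Lambda},
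\]
then some $n$-query learner satisfies $\E\,\risk_0(\hat g;w)\le\eps$ for every $\ell$-Lipschitz $w:\R^d\to[\Bl,\Bu]$.
\end{corollary}

\begin{remark}[Comparisons with previous work]
\citet{chang} assume only bounded support and fit the guidance from samples alone. Theorem~\ref{thm:rate} assumes isoperimetry and uses the reference model, so it does not contain their result. It addresses sample sizes far below $e^d$, where their bound is uninformative. The sample size $d^{O(1/\eps)}$ in Corollary~\ref{cor:lip} has the form found by \citet{bk} for Lipschitz regression in Gaussian space. Here it holds without log-concavity.
\end{remark}

\begin{remark}[Inexact reference]
Suppose the pre-trained model has a law $\hat p_0$ with $\TV(\hat p_0,p_0)\le\eps_{\rm ref}$. Choose any $p_0'$ that satisfies Assumption~\ref{ass:lsi} and is within $\eps_{\rm ref}$ of $\hat p_0$, and use it as the reference. Its tilt obeys $\TV(q_0,q_0')\le2\kappa\,\TV(p_0,p_0')\le4\kappa\eps_{\rm ref}$. The reference error therefore enters additively.
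\end{remark}

\subsection{Optimality and the role of the assumption}\label{sec:lower}

Let $\risk^*(n,d)$ be the supremum, over all $p_0$ on $\R^d$ satisfying $\LSI(A)$, of
\[
\inf_{n\text{-query learners}}\ \sup_{w:\R^d\to[1/2,3/2]}\E\,\risk_{T_0}(\hat g;w).
\]

\begin{theorem}[Minimax rate]\label{thm:lower}
Let $T_0>0$ and $p_0=N(0,AI_d)$. If $k\le\sqrt d$ is odd and $\binom dk\ge1000n$, then every $n$-query learner has
\[
\E\,\risk_{T_0}(\hat g;w)\ge10^{-5}\eta_{T_0}^k
\]
for some $w$ with values in $\{1/2,3/2\}$. Consequently, if $A$ and $T_0$ are fixed, $d\to\infty$, $\log n/\log d\to\infty$ and $\log n=d^{o(1)}$, then
\[
\risk^*(n,d)=n^{-(1+o(1))\,c/\log d},\qquad c=\log\Big(1+\frac{e^{2T_0}-1}A\Big).
\]
\end{theorem}

For $A=1$, the minimax rate is $n^{-(2T_0+o(1))/\log d}$. The next result shows that a spectral gap cannot replace the log-Sobolev inequality.

\begin{proposition}[A Poincar\'e inequality is insufficient]\label{prop:poincare}
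For every $T_0>0$, there is $c>0$ with the following property. For all large $d$, some $p_0$ on $\R^d$ has Poincar\'e constant at most $4$, and yet every $n$-query learner with $n\le\exp(c\log^2d)$ has $\E\,\risk_{T_0}(\hat g;w)\ge c$ for some $w$ with values in $\{1/2,3/2\}$.
\end{proposition}

Finally, the features must depend on the reference in an essential way. No theorem on low-degree approximation can yield Theorem~\ref{thm:rate}.

\begin{proposition}[Polynomials fail]\label{prop:poly}
There are absolute constants $A,c>0$ with the following property. For all large $d$, there are a measure $p_0$ on $[-1,1]^d$ satisfying $\LSI(A)$ and a weight $w:\R^d\to[1/2,3/2]$ such that
\[
\|h_t-f\|_{L^2(p_t)}\ge1/4
\]
for every $t\le1/20$ and every polynomial $f$ of degree at most $cd$.
\end{proposition}

These three results are proved in Appendix~\ref{app:lower}.

\section{Alignment without a Pre-Trained Reference}\label{sec:scratch}

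We now suppose that $p_0$ is unknown. The data are $n$ independent pairs $(X^i,w(X^i))$ with $X^i\sim p_0$. We add one regularity condition.

\begin{assumption}[One-sided Lipschitz score]\label{ass:smooth}
Each component in Assumption~\ref{ass:lsi} has mean of norm at most $\sqrt d$ and a density $e^{-V}$, where $V:\R^d\to(-\infty,\infty]$ and $V+L|x|^2/2$ is convex. Here $L\ge0$.
\end{assumption}

A log-Sobolev inequality and a Lipschitz score are standard conditions for sampling when the score is \emph{given} \citep{vw,llt}. They allow nonconvex potentials, and we impose no relation between $A$ and $L$. Let $\mathcal C$ be the class of single components allowed by Assumptions~\ref{ass:lsi} and~\ref{ass:smooth} with $D=d$, and let $\mathcal C_t=\{p_t:p_0\in\mathcal C\}$.

\begin{theorem}[Metric entropy]\label{thm:entropy}
For every $t>0$ and $\eps\in(0,1)$, the class $\mathcal C_t$ contains an $\eps$-net $\mathcal N$ for the Wasserstein-2 distance with
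\[
\log|\mathcal N|\le\exp\{C\log^3(2d/\eps)\},
\]
where $C$ depends only on $A$, $L$ and $t$.
\end{theorem}

The distance is not normalized by the dimension: the class has diameter of order $\sqrt d$, and $\eps$ may be arbitrarily small.

We outline the proof. Suppose $\nu\in\mathcal C_t$ has already been described, and $\pi\in\mathcal C_t$ is the measure we wish to describe. Running the Langevin dynamics of $\pi$ from $\nu$ for a constant time reduces the distance to $\pi$ by a constant factor. The endpoint is an analytic function of the starting point and the noise. By an iteration of Lemma~\ref{lem:width}, it is specified by quasi-polynomially many coefficients in a basis that depends only on $\nu$.

We cannot simply run the dynamics to equilibrium, because the bound on the radius of analyticity decays exponentially in time. Instead, after each constant time, we replace the current law by a nearby member of $\mathcal C_t$ and restart. This restores the log-Sobolev inequality and only doubles the distance. After $O(\log(d/\eps))$ rounds, the distance is at most $\eps$.

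\begin{theorem}[Learning the target from samples]\label{thm:scratch}
Fix $A\ge1$, $L\ge0$ and $T_0>0$.
\begin{enumerate}[label=(\roman*)]
\item There is $C=C(A,L,T_0)$ with the following property. If $\eps\in(0,1)$ and
\[
n\ge M\exp\{C\log^3(2d\kappa/\eps)\},
\]
then some estimator $\hat q$ satisfies $\E\,\TV(\hat q,q_{T_0})\le\eps$ for all $p_0$ obeying Assumptions~\ref{ass:lsi} and~\ref{ass:smooth} and all Borel $w:\R^d\to[\Bl,\Bu]$.
\item If $A\ge3$, there is $c=c(T_0)>0$ with the following property. For all large $d$ and $n\le\exp(c\log^2d)$, every estimator has $\E\,\TV(\hat q,q_{T_0})\ge1/4$ for some $p_0\in\mathcal C$ and constant $w$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:scratch}. Together with Theorem~\ref{thm:rate}, they quantify the statistical value of pre-training in this class. At fixed accuracy, the sample complexity is polynomial with the reference model. Without it, the sample complexity is quasi-polynomial and not polynomial.

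\begin{remark}[Comparisons with previous work]
With constant $w$, part (i) is a density estimation result for a nonparametric, full-dimensional class. \citet{gkl} obtained a quasi-polynomial bound for mixtures of spherical Gaussians, and their bound also covers running time. Part (i) allows non-Gaussian, non-log-concave components, but controls only the sample size.
\end{remark}

\section{Conclusions}\label{sec:concl}

Under a log-Sobolev inequality, the dimension enters the minimax exponent for Doob's guidance only through its logarithm. With a one-sided Lipschitz score, the reference can be learned as well, at quasi-polynomial cost.

Our results are statistical. We give no efficient method for computing the singular functions in Section~\ref{sec:method} or searching the net in Section~\ref{sec:scratch}. It also remains open whether Assumption~\ref{ass:smooth} is needed, and whether the correct power of the logarithm in Theorem~\ref{thm:scratch} is two or three.

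\begin{thebibliography}{99}\small
\bibitem[Aida et~al.(1994)]{ams} S.~Aida, T.~Masuda and I.~Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. \emph{J. Funct. Anal.}, 126, 1994.
\bibitem[Arora et~al.(2015)]{abs} S.~Arora, B.~Barak and D.~Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM}, 62, 2015.
\bibitem[arXiv:2612.27425(2026)]{easier} Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.
\bibitem[arXiv:2612.44755(2027)]{jackson} Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755, 2027.
\bibitem[Bakry et~al.(2014)]{bgl} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bizeul and Klartag(2025)]{bk} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
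\bibitem[Breiman and Friedman(1985)]{ace} L.~Breiman and J.~H. Friedman. Estimating optimal transformations for multiple regression and correlation. \emph{J. Amer. Statist. Assoc.}, 80, 1985.
\bibitem[Chandrasekaran et~al.(2026)]{cgmv} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra and A.~Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.
\bibitem[Chang et~al.(2026)]{chang} J.~Chang, C.~Duan, Y.~Jiao, R.~Li, Y.~Xu and J.~Z. Yang. Inference-time alignment for diffusion models via variationally stable Doob's matching. arXiv:2601.06514, 2026.
\bibitem[Chen et~al.(2022)]{ccsw} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem[Devroye and Lugosi(2001)]{dl} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[Dhariwal and Nichol(2021)]{dhariwal} P.~Dhariwal and A.~Nichol. Diffusion models beat GANs on image synthesis. \emph{NeurIPS}, 2021.
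\bibitem[Diaconis and Saloff-Coste(1996)]{dsc} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.}, 6, 1996.
\bibitem[Gatmiry et~al.(2024)]{gkl} K.~Gatmiry, J.~Kelner and H.~Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
\bibitem[Gross(1975)]{gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97, 1975.
\bibitem[HaoChen et~al.(2021)]{haochen} J.~Z. HaoChen, C.~Wei, A.~Gaidon and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.
\bibitem[Lee et~al.(2022)]{llt} H.~Lee, J.~Lu and Y.~Tan. Convergence for score-based generative modeling with polynomial complexity. \emph{NeurIPS}, 2022.
\bibitem[Liu and Li(2022)]{liuli} A.~Liu and J.~Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022.
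\bibitem[Milman(2018)]{milman} E.~Milman. Spectral estimates, contractions and hypercontractivity. \emph{J. Spectr. Theory}, 8, 2018.
\bibitem[Otto and Villani(2000)]{ov} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.
\bibitem[Schoenebeck(2008)]{schoenebeck} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.
\bibitem[Song et~al.(2021)]{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[Suchkov(2026)]{weirdo} D.~Suchkov. WEIRDO: Weak residual regularized Doob's $h$-transform diffusion alignment. arXiv:2609.39531, 2026.
\bibitem[Vempala and Wibisono(2019)]{vw} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.
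\bibitem[Yatracos(1985)]{yatracos} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13, 1985.
\bibitem[Zhu et~al.(2026)]{doit} Q.~Zhu, Z.~Ye, H.~Liu, Z.~Wang and M.~Chen. Training-free adaptation of diffusion models via Doob's $h$-transform. arXiv:2602.16198, 2026.
\end{thebibliography}

\appendix
\section*{Outline of Appendices}
\begin{enumerate}[label=(\roman*)]
\item Appendix~\ref{app:method} proves the stability identity.
\item Appendices~\ref{app:spec} and~\ref{app:rate} prove the spectral bound and the convergence rates.
\item Appendix~\ref{app:lower} proves the lower bounds.
\item Appendix~\ref{app:scratch} treats an unknown reference.
\item Appendix~\ref{app:aux} states the standard results (F1)--(F4) that we use without proof.
\end{enumerate}

\section{Derivations in Section~\ref{sec:method}}\label{app:method}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
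Let $\tilde Z=\int\tilde h\dd p_{T_0}$. The forward evolution of $\tilde q$ is $\tilde q_t=\tilde h_tp_t/\tilde Z$. For $t>T_0$, the ratio $r_t=\tilde q_t/q_t$ is smooth and takes values in $[\kappa^{-2},\kappa^2]$.

Let $Y$ be the time reversal of the forward process started from $q_0$. Under this law, $r_t(X_t)$ is the conditional expectation of $r_{T_0}(X_{T_0})$ given $(X_s)_{s\ge t}$. Hence $N_u=r_{T-u}(Y_u)$ is a martingale bounded above and away from zero. By It\^o's formula, $\mathrm dN_u=\sqrt2N_u\nabla\log r_{T-u}(Y_u)\cdot\mathrm dB_u$. Applying It\^o's formula to $\log N_u$ gives, for $T_0<s<T$,
\[
\KL(q_s\|\tilde q_s)-\KL(q_T\|\tilde q_T)=\int_s^T\|\hat g_t-\nabla\log h_t\|_{L^2(q_t)}^2\dd t .
\]
By joint convexity, $\KL(q_T\|\tilde q_T)\le a_{T-T_0}^2W_2^2(q_{T_0},\tilde q)/2$, which tends to zero as $T\to\infty$. As $s\downarrow T_0$, data processing and lower semicontinuity give $\KL(q_s\|\tilde q_s)\to\KL(q_{T_0}\|\tilde q)$. This proves the identity.

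For the inequality, write $h=h_{T_0}$ and use $\log x\le x-1$ twice:
\[
\KL(q_{T_0}\|\tilde q)\le\frac1Z\int\Big(h\log\frac h{\tilde h}-h+\tilde h\Big)\dd p_{T_0}\le\frac1Z\int\frac{(h-\tilde h)^2}{\tilde h}\dd p_{T_0}.
\]
Since $Z\ge\Bl$ and $\tilde h\ge\Bl$, the claim follows.
\end{proof}

\section{Derivations in Section~\ref{sec:spec}}\label{app:spec}

\begin{lemma}[Hypercontractivity]\label{lem:hyper}
Let $p_0$ satisfy $\LSI(A)$, and let $t,\theta>0$. Then $P_t$ and $Q_t$ are both contractions from $L^{1+\theta}$ to $L^{1+\theta/\eta_t}$ of the corresponding measures.
\end{lemma}

\begin{proof}
By (F1), $p_s$ satisfies $\LSI(A_s)$ with $A_s=A\mu_s^2+\sigma_s^2$. Define $r(s)$ by $r(t)=1+\theta$ and $r'=-2(r-1)/A_s$. Since
\[
\int_0^t\frac{2\dd s}{A_s}=\log\frac{e^{2t}+A-1}A=\log\frac1{\eta_t},
\]
we have $r(0)=1+\theta/\eta_t$.

Let $g$ be a positive constant plus a nonnegative function in $C_c^\infty$, and let $g_s=P_{t-s}g$. Then $(\partial_s+\Delta-x\cdot\nabla)g_s=0$, and differentiation gives
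\[
\Big(\int g_s^r\dd p_s\Big)\frac{\mathrm d}{\mathrm ds}\log\|g_s\|_{L^{r(s)}(p_s)}
=(r-1)\int g_s^{r-2}|\nabla g_s|^2\dd p_s+\frac{r'}{r^2}\Ent_{p_s}(g_s^r).
\]
The right side is nonnegative, because $\Ent_{p_s}(g_s^r)\le\frac12A_sr^2\int g_s^{r-2}|\nabla g_s|^2\dd p_s$. Hence $\|P_tg\|_{L^{r(0)}(p_0)}\le\|g\|_{L^{r(t)}(p_t)}$. Density and positivity extend this to all $g$.

The conjugate exponent of $1+\theta$ is $1+1/\theta$. By duality, $Q_t$ is a contraction from $L^{1+\eta_t/\theta}$ to $L^{1+1/\theta}$. As $\theta$ is arbitrary, this is the claim for $Q_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
We drop the subscript $t$ from $\mu,\sigma,a,\rho,\eta,m,P,Q$. In Steps 1 and 2, assume $M=1$. Let $\bar x$ be the mean of $p_0$, and let $v=\tr\Cov(p_0)\le AD$. Set $\theta=\eta^{m-1}$ and $\lambda=\theta a^2$. By \eqref{eq:m}, $\theta\le1/(4D\rho)$, so $\lambda\le1/(4AD)$.

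\emph{Step 1. The kernel in $L^{1+\theta}$.}
Let $\mathsf k(x,\cdot)$ be the density of $N(\mu x,\sigma^2I_d)$ with respect to $p_t$. Jensen's inequality, applied to the mixture that defines $p_t$, gives
\[
\log\mathsf k(x,\mu x+\sigma z)\le-\frac{|z|^2}2+\frac12\E|z+a(x-X_0)|^2
=a\,z\cdot(x-\bar x)+\frac{a^2}2\big(|x-\bar x|^2+v\big).
\]
Therefore
\[
\int\mathsf k(x,\cdot)^{1+\theta}\dd p_t=\E\,\mathsf k(x,\mu x+\sigma\xi)^\theta
\le\exp\Big\{\frac\lambda2\big((1+\theta)|x-\bar x|^2+v\big)\Big\}.
\]
Raise this to the power $2/(1+\theta)$ and integrate in $x$. Since $2A\lambda\le1/2$, (F2) gives
\begin{equation}\label{eq:kernel}
\int\|\mathsf k(x,\cdot)\|_{L^{1+\theta}(p_t)}^2\,p_0(\mathrm dx)
\le e^{\lambda v}\,\E e^{\lambda|X_0-\bar x|^2}\le e^{3\lambda v}\le e .
\end{equation}

\emph{Step 2. Alternating noising and denoising.}
Let $U=QPQ\cdots$ be the alternating product with $m-1$ factors. The operator $PU$ has kernel $U^*\mathsf k(x,\cdot)$. The adjoint $U^*$ is again an alternating product of $m-1$ factors. Since $\theta/\eta^{m-1}=1$, Lemma~\ref{lem:hyper} gives
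\[
\|U^*\mathsf k(x,\cdot)\|_{L^2}\le\|\mathsf k(x,\cdot)\|_{L^{1+\theta}} .
\]
By \eqref{eq:kernel}, the squared Hilbert--Schmidt norm of $PU$ is at most $e$. Finally, $(PU)(PU)^*=(PQ)^m$, so $\tr(Q^*Q)^m\le e$. This proves the theorem for $M=1$.

\emph{Step 3. Mixtures.}
For $s\in\{0,t\}$, the map $g\mapsto(\sqrt{\alpha_i}\,g)_{i\le M}$ is an isometry from $L^2(p_s)$ into $\bigoplus_iL^2(p_s^{(i)})$. The formula defining $P$ does not depend on the reference. Hence these isometries identify $P$ with a restriction of the direct sum of the $M$ component operators. Restriction does not increase singular values, so $\sum_js_j^{2m}\le eM$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Let $E$ be the span of the eigenfunctions of $Q_tP_t$ with eigenvalue greater than $1-\Lambda\sigma_t^2$. The spectral theorem and the Gaussian Poincar\'e inequality give
\[
\Lambda\sigma_t^2\dist(g,E)^2\le\langle g,(I-Q_tP_t)g\rangle=\E\Var\{g(X_t)\mid X_0\}\le\sigma_t^2\|\nabla g\|^2_{L^2(p_t)} .
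\]
By Theorem~\ref{thm:spectrum},
\[
\dim E\le eM(1-\Lambda\sigma_t^2)^{-m_t}\le eM\exp(2\Lambda\sigma_t^2m_t).
\]
We have $\log(1/\eta_t)\ge1/(1+\rho_t)$ and $\sigma_t^2(1+\rho_t)\le A$. Hence $2\Lambda\sigma_t^2m_t\le2+2A\Lambda\log(4AD/\sigma_t^2)$, which gives the dimension bound.
\end{proof}

\section{Derivations in Section~\ref{sec:rate}}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $m=m_{T_0}$. Each $\hat c_j$ is unbiased for $\langle h_{T_0},\psi_j\rangle=s_j\langle w,\phi_j\rangle$ and has variance at most $\Bu^2s_j^2/n$. By Bessel's and Jensen's inequalities,
\[
\E\|\hat h-h_{T_0}\|^2_{L^2(p_{T_0})}
\le\frac{\Bu^2}n\sum_{j\le n}s_j^2+\Bu^2s_{n+1}^2
\le\frac{2\Bu^2}n\sum_{j\le n}s_j^2
\le2\Bu^2\Big(\frac1n\sum_js_j^{2m}\Big)^{1/m}.
\]
Clipping does not increase the error. Theorem~\ref{thm:spectrum} and Proposition~\ref{prop:stab} now give \eqref{eq:rate}.

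With this guidance, \eqref{eq:sde} has the transition kernels of the time reversal of $(\tilde q_t)$. The joint laws of $(X_{T_0},X_T)$ started from $q_{T_0}$ and from $\tilde q$ have relative entropy $\KL(q_{T_0}\|\tilde q)$. By the chain rule, this bounds the average relative entropy between their conditional laws given $X_T$. A second use of the chain rule gives
\[
\KL(q_{T_0}\|\hat q)\le\KL(q_T\|\gamma_d)+\KL(q_{T_0}\|\tilde q).
\]
For $T\ge1$, we have $\KL(N(\mu_Tx,\sigma_T^2I_d)\|\gamma_d)\le\mu_T^2(|x|^2+d)$. Averaging over $q_0\le\kappa p_0$ proves \eqref{eq:sampler}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Choose $t$ with $\sigma_t^2=1/(2d\Lambda)$, so that $\mu_t^2\ge1/2$. Let $E$ be the subspace of Lemma~\ref{lem:width}. Then $\dim E\le e^3M(8Ad^2\Lambda)^{2A\Lambda}$.

The function $g(y)=w(y/\mu_t)$ satisfies $|\nabla g|^2\le2\ell^2$ and $|w-P_tg|^2\le\ell^2d/a_t^2\le\ell^2/\Lambda$. Hence
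\[
\dist_{L^2(p_0)}(w,P_tE)^2\le(1+\sqrt2)^2\ell^2/\Lambda\le\Bl^2\eps/2 .
\]
Estimate the coefficients of $w$ in an orthonormal basis of $P_tE$ by sample means. The total variance is at most $\Bu^2\dim E/n\le\Bl^2\eps/2$. Clip the resulting function to $[\Bl,\Bu]$, and apply Proposition~\ref{prop:stab} with $T_0=0$.
\end{proof}

\section{Derivations in Section~\ref{sec:lower}}\label{app:lower}

The query lower bounds below hold on average over a finite family of weights. We may therefore fix the learner's randomness and treat it as deterministic.

\begin{lemma}\label{lem:pair}
Let $u,u':\R^d\to\{\pm1\}$ have mean zero under $p_0$, and let $w=1+u/2$ and $w'=1+u'/2$. For every $\hat g$,
\[
\risk_{T_0}(\hat g;w)+\risk_{T_0}(\hat g;w')\ge\tfrac1{72}\|Q_{T_0}(u-u')\|^2_{L^2(p_{T_0})}.
\]
\end{lemma}

\begin{proof}
Both normalizing constants equal one, and $h_t,h_t'\in[1/2,3/2]$. The left side is therefore at least
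\[
\frac14\int_{T_0}^\infty\Big\|\nabla\log\frac{h_t}{h_t'}\Big\|^2_{L^2(p_t)}\dd t
\ge\frac16\int_{T_0}^\infty\Big\|\nabla\log\frac{h_t}{h_t'}\Big\|^2_{L^2(q_t)}\dd t
=\frac16\KL(q_{T_0}\|q'_{T_0}),
\]
by Proposition~\ref{prop:stab}. Now use $x\log(x/y)-x+y\ge(x-y)^2/3$ for $x,y\in(0,3/2]$.
\end{proof}

\subsection{The minimax lower bound}
The next packing plays the role of the entropy lower bound for Lipschitz functions in \citet{bk}. It is two-valued, so each query reveals at most one bit.

\begin{lemma}\label{lem:pack}
Let $p_0=N(0,AI_d)$, let $k\le\sqrt d$ be odd, and let $N=\binom dk$. There is a family $\mathcal U$ of mean-zero functions $\R^d\to\{\pm1\}$ with $|\mathcal U|\ge\frac12e^{N/392}$ such that
\[
\|Q_t(u-u')\|_{L^2(p_t)}\ge\eta_t^{k/2}/14
\]
for all $t>0$ and all distinct $u,u'\in\mathcal U$.
\end{lemma}

\begin{proof}
For $S\subset\{1,\dots,d\}$ with $|S|=k$, let $\chi_S(x)=\prod_{i\in S}(x_i/\sqrt A)$. These functions are orthonormal in $L^2(p_0)$. For $\zeta\in\{\pm1\}^N$, let
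\[
f_\zeta=N^{-1/2}\sum_S\zeta_S\chi_S,\qquad u_\zeta=\sign f_\zeta .
\]
Since $k$ is odd, $u_\zeta$ has mean zero. For uniform $\zeta$ and independent uniform $S,S'$,
\[
\E_\zeta\|f_\zeta\|_4^4\le3\int\Big(\frac1N\sum_S\chi_S^2\Big)^2\dd p_0=3\,\E\,3^{|S\cap S'|}\le3(1+2k/d)^k\le3e^2 .
\]
Thus at least half of all $\zeta$ have $\|f_\zeta\|_4^4\le49$. Call these good. For good $\zeta$, H\"older's inequality gives
\[
\langle u_\zeta,f_\zeta\rangle=\|f_\zeta\|_1\ge\|f_\zeta\|_4^{-2}\ge1/7 .
\]

For fixed $u$ with $\|u\|_2=1$, Bessel's and Hoeffding's inequalities give $\Pr_\zeta(\langle u,f_\zeta\rangle\ge1/14)\le e^{-N/392}$. We can therefore choose at least $\frac12e^{N/392}$ good vectors greedily, so that $\langle u_{\zeta'},f_\zeta\rangle<1/14$ whenever $\zeta'$ precedes $\zeta$. For such a pair, $\langle u_\zeta-u_{\zeta'},f_\zeta\rangle\ge1/14$.

Finally, $f_\zeta=P_tg$ for $g=\mu_t^{-k}f_\zeta$, and $\|g\|_{L^2(p_t)}=\eta_t^{-k/2}$. The claim follows from Cauchy--Schwarz.
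\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $N\ge1000n$, Lemma~\ref{lem:pack} gives $|\mathcal U|\ge2^{n+1}$. On the weights $1+u/2$ with $u\in\mathcal U$, a deterministic learner has at most $2^n$ possible outputs. By Lemma~\ref{lem:pair}, each output has risk below $\eta_{T_0}^k/(144\cdot196)$ for at most one of these weights. The average risk is therefore at least $\eta_{T_0}^k/(288\cdot196)\ge10^{-5}\eta_{T_0}^k$.

In the asymptotic regime, $\binom dk\ge(d/k)^k$ shows that some odd $k=(1+o(1))\log n/\log d$ is admissible. The matching upper bound is \eqref{eq:rate}, since $m_{T_0}=(1+o(1))\log d/\log(1/\eta_{T_0})$ when $D=d$.
\end{proof}

\subsection{The Poincar\'e counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:poincare}]
\emph{Step 1. The reference.}
Let $a=a_{T_0}$, $r=\lfloor\sqrt{d-1}\rfloor$ and $N=\lfloor\exp(a^2\log^2r/20)\rfloor$. For large $d$, there are unit vectors $v_1,\dots,v_N\in\R^r$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with high probability.

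Let $X_0$ consist of $r$ independent blocks $\theta_iv_{J_i}$, followed by $d-r^2\ge1$ independent standard Gaussian coordinates. Here $\theta_i$ is standard exponential and $J_i$ is uniform on $\{1,\dots,N\}$, independently of $\theta_i$.

For $F(0)=0$, integration by parts gives $\E F(\theta_i)^2=2\E F(\theta_i)F'(\theta_i)$, and so $\E F(\theta_i)^2\le4\E F'(\theta_i)^2$. Applying this on each ray gives $\Var f\le\E(f-f(0))^2\le4\E|\nabla f|^2$ for one block. By (F1), $p_0$ has Poincar\'e constant at most $4$.

\emph{Step 2. A label that survives the noise.}
Let $x^{(i)}$ denote the $i$th block of $x$. Let $J(x)$ be the index $j$ of a pair $(i,j)$ maximizing $\langle x^{(i)},v_j\rangle$, with ties broken by a fixed rule. Then $J(X_0)$ is the label of the block with the largest $\theta_i$, and it is uniform.

Write $X_{T_0}/\mu_{T_0}=X_0+\xi/a$, and set
\[
\xi_{ij}=\langle\xi^{(i)},v_j\rangle,\qquad\Theta_i=\theta_i+\xi_{iJ_i}/a,\qquad C_0=2+2e^{1/(2a^2)},\qquad y=\log(C_0r).
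\]
Then $\Pr\{\max(\theta_i,\Theta_i)\ge y\}\le e^{-y}(1+e^{1/(2a^2)})=1/(2r)$.

Let $H_i$ be the event that $\theta_i\in[y,y+1]$, $\xi_{iJ_i}\ge0$, and $\max(\theta_{i'},\Theta_{i'})<y$ for all $i'\ne i$. These events are disjoint. Each has probability at least $e^{-y}(1-e^{-1})/4\ge1/(7C_0r)$. Moreover,
\[
\Pr\Big(\max_{i,j}\xi_{ij}>ay/3\Big)\le Nre^{-a^2y^2/18}\to0 .
\]
Suppose $H_i$ holds and $\max\xi_{ij}\le ay/3$. Every pair $(i',j)$ with $j\ne J_{i'}$ then has noisy inner product at most $(y+1)/2+y/3<y$. So the maximizer is $(i,J_i)$, both before and after adding noise. For large $d$, we obtain
\[
\Pr\{J(X_{T_0})=J(X_0)\}\ge c_1:=1/(8C_0).
\]

\emph{Step 3. The hard weights.}
Let $\chi_j(x)=\sign(x_d)\mathbf1\{J(x)=j\}$. These functions have mean zero. Let $c_2=\|Q_{T_0}\sign(x_d)\|^2$, which is positive and depends only on $T_0$. By independence,
\[
\|Q_{T_0}\chi_j\|^2=c_2\,\E\big[\Pr\{J(X_0)=j\mid X_{T_0}\}^2\big].
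\]
Each term is at most $c_2/N$. By Step 2 and Jensen's inequality, their sum is at least $c_2c_1^2$.

Take $u=\sum_j\zeta_j\chi_j$ with uniform random signs, and $w=1+u/2$. Each query reveals one sign. Let $u'$ be obtained by resampling the unrevealed signs. Given the transcript, $u$ and $u'$ are independent and identically distributed. Lemma~\ref{lem:pair} gives
\[
2\,\E\,\risk_{T_0}(\hat g;w)\ge\frac1{36}\,\E\sum_{j\text{ unrevealed}}\|Q_{T_0}\chi_j\|^2\ge\frac{c_2}{36}\Big(c_1^2-\frac nN\Big).
\]
Since $\log N$ is of order $\log^2d$, the proposition follows.
\end{proof}

\subsection{Failure of polynomial approximation}
The construction uses random sparse parity constraints. Their lack of short linear dependencies is familiar from proof complexity; see \citet{schoenebeck}.

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
\emph{Step 1. A sparse code.}
Let $r=\lfloor d/400\rfloor$ and $N=400r$. Draw $N$ triples of independent uniform indices in $\{1,\dots,r\}$. Let $v_j\in\mathbb F_2^r$ be the sum of the three basis vectors indexed by the $j$th triple. For a small absolute $c>0$ and large $d$, the following hold together with positive probability:
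\begin{enumerate}[label=(\alph*)]
\item Every $u\in\mathbb F_2^r$ of weight at least $r/10$ has $\langle v_j,u\rangle=1$ for at least $N/5$ indices $j$.
\item For all but $r/100$ indices $i$, the basis vector $e_i$ is not a sum of at most $cd$ of the $v_j$.
\item At most $N/20$ triples contain an index that occurs more than $10^6$ times.
\end{enumerate}
For (a), each parity equals one with probability at least $(1-0.8^3)/2=0.244$. Hoeffding's inequality bounds the failure probability by $2^r\exp\{-2N(0.044)^2\}=o(1)$.

For (b), suppose $s$ given triples sum to $e_i$. Their $3s$ indices, together with $i$, can then be matched into equal pairs. This has probability at most $(3s/r)^{(3s+1)/2}$. So $i$ fails with probability at most
\[
\sum_{1\le s\le cd}\binom Ns\Big(\frac{3s}r\Big)^{(3s+1)/2}\le\sum_{1\le s\le cd}\big(1200e\sqrt{3s/r}\big)^s\sqrt{3s/r}=O(r^{-1/2}),
\]
and Markov's inequality applies.

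For (c), the index in a given position occurs at most $1201$ times on average. Two applications of Markov's inequality bound the failure probability by $20\cdot3603/10^6<0.08$.

Fix triples satisfying (a)--(c), and discard those described in (c).

\emph{Step 2. The reference.}
Let $G\sim\gamma_r$ and $z_l=\sign G_l$. Let $\varphi(x)$ be $500x$ clipped to $[-1,1]$. For each retained triple $(l_1,l_2,l_3)$, let one coordinate of $X_0$ equal $\varphi(G_{l_1})\varphi(G_{l_2})\varphi(G_{l_3})$. Set the remaining coordinates to zero.

The Jacobian of $G\mapsto X_0$ has absolute row and column sums bounded by absolute constants. Thus the map is Lipschitz with an absolute constant. By (F1), $p_0$ satisfies $\LSI(A)$ for an absolute $A$.

\emph{Step 3. Decoding.}
At $t=1/20$, we have $a_t>3$. The sign of a retained coordinate of $X_t$ differs from $z_{l_1}z_{l_2}z_{l_3}$ with probability at most
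\[
3\Pr(|G_1|<1/500)+\Pr(G_1>3)<0.01 .
\]
So, with probability at least $13/15$, fewer than $0.075N$ of these signs are wrong.

Let $\hat z(X_t)$ be a sign vector whose retained parities best match the observed signs. On the event above, the retained parities of $\hat z$ and $z$ differ in fewer than $0.15N$ places. By (a) and (c), $\hat z$ and $z$ then differ in fewer than $r/10$ coordinates. The average of $\Pr(\hat z_i\ne z_i)$ over $i$ is thus at most $7/30$. Hence some index $i$ with the property in (b) has $\Pr(\hat z_i\ne z_i)\le1/4$.

Set $w(x)=1+\frac12\E(z_i\mid X_0=x)$. Then $h_t-1=\frac12\E(z_i\mid X_t)$ has norm at least $\frac12\E(z_i\hat z_i)\ge1/4$ at $t=1/20$. By Jensen's inequality, the same holds for smaller $t$.

\emph{Step 4. Orthogonality.}
A nonzero monomial in $X_0$ of degree at most $cd$ equals a function of $(|G_l|)_l$ times a product of signs $z_l$. This product is indexed by a sum of at most $cd$ vectors $v_j$. By (b), it is not $z_i$, so the monomial is orthogonal to $z_i$. Since $P_t$ does not increase degree, $h_t-1$ is orthogonal in $L^2(p_t)$ to every polynomial of degree at most $cd$. This proves the claim.
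\end{proof}

\section{Derivations in Section~\ref{sec:scratch}}\label{app:scratch}

The forward process contracts $W_2$, so it suffices to prove Theorem~\ref{thm:entropy} for small $t$. Throughout this appendix, $t>0$ satisfies $a_t^2\ge2L$, and $b=\sqrt2/\sigma_t\ge1$. Constants $C$ depend only on $A$, $L$ and $t$. By (F1), every member of $\mathcal C_t$ satisfies $\LSI(A)$ and has second moment at most $(A+1)d$.

\subsection{Dimension-free analyticity}
For a smooth map $F$ between Euclidean spaces, define
\[
[F]_j=\sup_x\sup_{|v|=1}|\nabla^j(v\cdot F)(x)|,\qquad\Psi_F(r)=\sum_{j\ge1}\frac{[F]_j}{j!}r^j .
\]

\begin{lemma}\label{lem:compose}
For smooth maps $F,G$ and $r\ge0$ with $\Psi_G(r)<\infty$, we have $\Psi_{F\circ G}(r)\le\Psi_F(\Psi_G(r))$.
\end{lemma}

\begin{proof}
Fix $x$. The linear map $G_i:v\mapsto\nabla^i(v\cdot G)(x)$ has operator norm at most $[G]_i$. By Fa\`a di Bruno's formula, $\nabla^j(v\cdot F\circ G)(x)$ is a sum over partitions of $\{1,\dots,j\}$. For a partition with block sizes $i_1,\dots,i_k$, the term is
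\[
(G_{i_1}\otimes\cdots\otimes G_{i_k})\,\nabla^k(v\cdot F)(G(x)),
\]
up to a permutation of indices. For $|v|=1$, its norm is at most $[F]_k\prod_l[G]_{i_l}$. The sum of these bounds is the $j$th derivative at zero of the formal series $\Psi_F\circ\Psi_G$. All coefficients are nonnegative, which proves the claim.
\end{proof}

The next lemma uses Appell polynomial tensors. Their variance bound under a Poincar\'e inequality is as in \citet{liuli}.

\begin{lemma}\label{lem:analytic}
For $\pi\in\mathcal C_t$ and $j\ge1$, we have $[\nabla\log\pi]_j\le j!\,b^{j+1}$.
\end{lemma}

\begin{proof}
Let $\pi=p_t$, and let $X$ have the posterior law of $X_0$ given $X_t=y$. Its density is proportional to
\[
\exp\{-V(x)-a_t^2|x|^2/2+\mu_t\,y\cdot x/\sigma_t^2\}.
\]
Since $a_t^2-L\ge a_t^2/2$, its Poincar\'e constant is at most $\beta=2/a_t^2$. Define
\[
\mathsf A_j(x)=\nabla_\theta^j\,\frac{e^{\theta\cdot x}}{\E e^{\theta\cdot X}}\bigg|_{\theta=0}.
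\]
Then $\mathsf A_0=1$, and $\E\mathsf A_j(X)=0$ for $j\ge1$. For a symmetric tensor $H$ with slices $H_i$, we have $\partial_i\langle H,\mathsf A_j\rangle=j\langle H_i,\mathsf A_{j-1}\rangle$. The Poincar\'e inequality and induction give
\[
\E\langle H,\mathsf A_j(X)\rangle^2\le\beta j^2\sum_i\E\langle H_i,\mathsf A_{j-1}(X)\rangle^2\le\beta^j(j!)^2|H|^2 .
\]
For a unit vector $v$, we have $\Var(v\cdot X)\le\beta$. Cauchy--Schwarz therefore gives $|\E\{(v\cdot X)\mathsf A_j(X)\}|\le j!\,\beta^{(j+1)/2}$ for $j\ge1$.

By Tweedie's formula, $\nabla\log\pi(y)=-y/\sigma_t^2+\mathsf m(y)$, where $\mathsf m(y)=\mu_t\sigma_t^{-2}\E(X_0\mid X_t=y)$. Changing $y$ tilts the posterior linearly, so
\[
\nabla^j(v\cdot\mathsf m)(y)=(\mu_t/\sigma_t^2)^{j+1}\E\{(v\cdot X)\mathsf A_j(X)\}.
\]
Since $\sqrt\beta\mu_t/\sigma_t^2=b$, this proves the claim for $j\ge2$. For $j=1$, we have $0\preceq\nabla\mathsf m\preceq2\sigma_t^{-2}I_d$. Hence $\nabla^2\log\pi$ has operator norm at most $\sigma_t^{-2}\le b^2$.
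\end{proof}

\subsection{One round of Langevin dynamics}
Set
\[
\tau=1+\frac A2\log(128Ab^4),\qquad r_0=\frac{e^{-2b^2\tau}}{2b\sqrt{1+2\tau}} .
\]
For an integer $K\ge\tau$, let $\delta=\tau/K$ and $d'=(K+1)d$. For $\pi\in\mathcal C_t$, write $\mathsf s=\nabla\log\pi$. Define $F_\pi:\R^{d'}\to\R^d$ by $F_\pi(z,\xi_1,\dots,\xi_K)=Z_K$, where
\[
Z_0=z,\qquad Z_{k+1}=Z_k+\delta\,\mathsf s(Z_k)+\sqrt{2\delta}\,\xi_{k+1}.
\]

\begin{lemma}\label{lem:round}
For all $\pi,\nu\in\mathcal C_t$,
\begin{enumerate}[label=(\roman*)]
\item $W_2\big((F_\pi)_\sharp(\nu\otimes\gamma_{Kd}),\pi\big)\le\frac18W_2(\nu,\pi)+C\sqrt{d/K}$;
\item $[F_\pi]_j\le j!\,r_0^{-j}$ for every $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(Y_0,Y_0')$ be an optimal coupling of $\nu$ and $\pi$, and let $v=Y_0'-Y_0$. Let $Y$ solve $\mathrm dY_u=\mathsf s(Y_u)\dd u+\sqrt2\dd B_u$. The process $\tilde Y_u=Y_u+(1-u)v$, $u\in[0,1]$, starts at $Y_0'$ and ends at $Y_1$. Its drift differs from $\mathsf s(\tilde Y_u)$ by at most $(1+b^2)|v|\le2b^2|v|$.

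Apply Girsanov's theorem conditionally on $(Y_0,Y_0')$. Data processing, convexity and the stationarity of $\pi$ then give
\[
\KL(\mathrm{Law}(Y_1)\|\pi)\le b^4W_2^2(\nu,\pi).
\]
By (F3),
\[
W_2^2(\mathrm{Law}(Y_\tau),\pi)\le2Ab^4e^{-2(\tau-1)/A}W_2^2(\nu,\pi)=\tfrac1{64}W_2^2(\nu,\pi).
\]

It remains to bound the discretization error. Let $Y'$ be the stationary solution started at $Y_0'$ and driven by the same Brownian motion. Gr\"onwall's inequality gives $\|Y_u-Y_u'\|_{L^2}\le e^{b^2\tau}\|v\|_{L^2}\le C\sqrt d$ for $u\le\tau$. Also, $\int|\mathsf s|^2\dd\pi=-\int\operatorname{div}\mathsf s\dd\pi\le b^2d$. Hence $\|\mathsf s(Y_u)\|_{L^2}\le C\sqrt d$, and $\|Y_u-Y_{k\delta}\|_{L^2}\le C\sqrt{d\delta}$ for $u\in[k\delta,(k+1)\delta]$.

Start the recursion at $Y_0$ and drive it by the increments of $B$. The errors $e_k=\|Z_k-Y_{k\delta}\|_{L^2}$ satisfy $e_0=0$ and
\[
e_{k+1}\le(1+b^2\delta)e_k+C\delta\sqrt{d\delta}.
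\]
Thus $e_K\le C\sqrt{d/K}$, which proves (i).

(ii) Write
\[
Z_k=\Big(z+\sqrt{2\delta}\sum_{i\le k}\xi_i\Big)+\delta\sum_{i<k}\mathsf s(Z_i).
\]
The first term is a linear map of norm at most $\sqrt{1+2\tau}$. By Lemma~\ref{lem:analytic}, $\Psi_{\mathsf s}(r)\le2b^2r$ for $r\le1/(2b)$. If $\Psi_{Z_i}(r_0)\le1/(2b)$ for all $i<k$, Lemma~\ref{lem:compose} gives
\[
\Psi_{Z_k}(r_0)\le\sqrt{1+2\tau}\,r_0+2b^2\delta\sum_{i<k}\Psi_{Z_i}(r_0).
\]
By induction, $\Psi_{Z_k}(r_0)\le\sqrt{1+2\tau}\,r_0(1+2b^2\delta)^k\le1/(2b)$ for all $k\le K$. In particular, $\Psi_{F_\pi}(r_0)\le1$, which implies (ii).
\end{proof}

\subsection{The entropy bound}
The next lemma turns first-order approximation into approximation of any order. It needs no regularity of the measure.

\begin{lemma}\label{lem:iterate}
Let $\omega$ be a probability measure on $\R^{d'}$, and let $E\subset L^2(\omega)$ be finite-dimensional. Suppose that $\dist(g,E)^2\le\Lambda^{-1}\|\nabla g\|^2$ for all smooth $g$ with $g,\nabla g\in L^2(\omega)$. Then, for each $j\ge1$, there is a subspace $E_j$ with $\dim E_j\le j(d')^{j-1}\dim E$ such that
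\[
\dist(g,E_j)^2\le\Lambda^{-j}\|\nabla^jg\|^2_{L^2(\omega)}
\]
whenever $g$ is smooth and $g,\nabla g,\dots,\nabla^jg\in L^2(\omega)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $E$. By hypothesis, $\nabla g\mapsto g-\Pi g$ is a well-defined linear map of norm at most $\Lambda^{-1/2}$. Extend it to an operator $R:L^2(\omega)^{d'}\to L^2(\omega)$ with the same bound. Thus $g=\Pi g+R\nabla g$.

Set $E_1=E$ and $E_{j+1}=E+R(E_j^{d'})$. Then $\dim E_{j+1}\le\dim E+d'\dim E_j$, and
\[
\dist(g,E_{j+1})^2\le\Lambda^{-1}\sum_{i=1}^{d'}\dist(\partial_ig,E_j)^2 .
\]
Both claims follow by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Choose $K=\lceil Cd/\eps^2\rceil\ge\tau$ so that the last term in Lemma~\ref{lem:round}(i) is at most $\eps/24$. Set
\[
j=\lceil\log(24\sqrt d/\eps)\rceil,\qquad\Lambda=(ej/r_0)^2 .
\]

\emph{Step 1. Describing one round.}
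Fix $\nu=p_t\in\mathcal C_t$, and let $\omega=\nu\otimes\gamma_{Kd}$. Choose $s$ with $\sigma_s^2=1/(2\Lambda)$. Since $\Lambda\ge b^2$, we have $s<t$. The measure $\omega$ is the time-$s$ forward marginal of $p_{t-s}\otimes\gamma_{Kd}$, which satisfies $\LSI(A)$.

Lemmas~\ref{lem:width} and~\ref{lem:iterate} therefore give a subspace $E_j\subset L^2(\omega)$, depending on $\nu$ but not on $\pi$, with
\[
\log\dim E_j\le\log j+j\log d'+3+2A\Lambda\log(8Ad'\Lambda)\le C\log^3(2d/\eps).
\]
Let $\pi\in\mathcal C_t$. By Lemma~\ref{lem:round}(ii), each coordinate of $F_\pi$ is within $j!\,r_0^{-j}\Lambda^{-j/2}\le e^{-j}$ of $E_j$. Hence $F_\pi$ is within $\eps/24$ of $E_j^d$ in $L^2(\omega;\R^d)$. By Lemma~\ref{lem:round}(i), its norm is at most $C\sqrt d$.

Take a minimal $\eps/24$-net of the ball of radius $C\sqrt d$ in $E_j^d$. Let $\mathcal G(\nu)$ be the set of laws $F_\sharp\omega$ with $F$ in this net. The volumetric bound gives
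\begin{equation}\label{eq:branch}
\log|\mathcal G(\nu)|\le d\,(\dim E_j)\log(C\sqrt d/\eps)\le\exp\{C\log^3(2d/\eps)\}.
\end{equation}
Since $W_2(F_\sharp\omega,F'_\sharp\omega)\le\|F-F'\|_{L^2(\omega)}$, every $\pi\in\mathcal C_t$ satisfies
\begin{equation}\label{eq:progress}
\min_{\varrho\in\mathcal G(\nu)}W_2(\varrho,\pi)\le\tfrac18W_2(\nu,\pi)+\tfrac18\eps .
\end{equation}

\emph{Step 2. Returning to the class.}
Let $\mathcal N\subset\mathcal C_t$ be an $r$-net with $r\ge\eps$. By \eqref{eq:progress}, every $\pi\in\mathcal C_t$ is within $r/4$ of some $\varrho\in\bigcup_{\nu\in\mathcal N}\mathcal G(\nu)$. For each $\varrho$ in this union, choose one member of $\mathcal C_t$ within $r/4$ of $\varrho$, if there is one. The chosen measures form an $r/2$-net contained in $\mathcal C_t$, of size at most $|\mathcal N|\sup_\nu|\mathcal G(\nu)|$.

Any single member of $\mathcal C_t$ is an $r$-net for $r=2\sqrt{(A+1)d}$. After at most $C\log(2d/\eps)$ rounds, we obtain an $\eps$-net. Its size is bounded by \eqref{eq:branch}, as claimed.
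\end{proof}

\subsection{Learning from samples}

\begin{proof}[Proof of Theorem~\ref{thm:scratch}(i)]
Fix $t\le T_0/3$ with $a_t^2\ge2L$, and let $\eps'=\eps/32$.

\emph{Step 1. Covering the targets of one component.}
Let $p_0\in\mathcal C$. Apply Theorem~\ref{thm:entropy} with radius $\eps'/\{\kappa(1+a_t)\}$, and let $p_t'$ be a nearest element of the net. Joint convexity gives $\KL(p_{2t}\|p'_{2t})\le a_t^2W_2^2(p_t,p_t')/2$. By Pinsker's inequality, $\|p_{2t}-p'_{2t}\|_{L^1}\le\eps'/\kappa$.

Write $q_{2t}=fp_{2t}$, where $0\le f\le\kappa$. Then $\|q_{2t}-fp_{2t}'\|_{L^1}\le\eps'$. Let $Q'$ be the time-$t$ Doob's operator of the reference $p'_{2t}$. The forward process contracts $L^1$, so
\[
\|q_{3t}-(Q'f)p'_{3t}\|_{L^1}\le\eps' .
\]

The measure $p'_{2t}$ satisfies $\LSI(A)$. Let $J=\lceil e(\kappa/\eps')^{2m_t}\rceil$, with $m_t$ computed for $D=d$. By Theorem~\ref{thm:spectrum}, $Q'f$ is within $\eps'$ of the ball of radius $\kappa$ in a subspace of $L^2(p'_{3t})$ of dimension at most $J$. This subspace depends only on $p_t'$. The ball has an $\eps'$-net of size at most $(3\kappa/\eps')^J$, and $\log J\le C\log(2d)\log(\kappa/\eps')$.

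Multiply the elements of these nets by $p_{3t}'$ and evolve them to time $T_0$. We obtain an $L^1$ cover of all single-component targets $q_{T_0}$, with radius $3\eps'$ and log-cardinality at most $H:=\exp\{C\log^3(2d\kappa/\eps)\}$.

\emph{Step 2. Mixtures.}
The tilt of a mixture is a mixture of the tilted components. The simplex of weights has an $\eps'$-net in $\ell^1$ of size at most $(3/\eps')^M$. Hence the class of all admissible $q_{T_0}$ has an $L^1$ cover of radius $4\eps'$. Moving its centers into the class gives an $\eps/4$-net of $N$ probability densities, with
\[
\log N\le M\{H+\log(3/\eps')\}.
\]

\emph{Step 3. Selection.}
Add independent forward noise to each $X^i$ to obtain $X^i_{T_0}$. For a Borel set $S$, define
\[
\bar q(S)=\frac{\sum_iw(X^i)\mathbf1\{X^i_{T_0}\in S\}}{\sum_iw(X^i)} .
\]
The variables $w(X^i)[\mathbf1\{X^i_{T_0}\in S\}-q_{T_0}(S)]$ are independent, centered and bounded by $\Bu$. The denominator is at least $n\Bl$. By Hoeffding's inequality, the maximum of $|\bar q(S)-q_{T_0}(S)|$ over any $N^2$ fixed sets has expectation at most $C\kappa\sqrt{\log(2N)/n}$.

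The estimator in (F4) therefore satisfies
\[
\E\,\TV(\hat q,q_{T_0})\le\tfrac38\eps+C\kappa\sqrt{\log(2N)/n}.
\]
This is at most $\eps$ for the stated sample size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scratch}(ii)]
Let $r=\lfloor\sqrt d\rfloor$, and let $k$ be the largest odd integer not exceeding $\log d/\{8(1+T_0)\}$. For large $d$, we have $1\le k\le\sqrt r$. Take $\mathcal U$ from Lemma~\ref{lem:pack} for the reference $\gamma_r$, for which $Q_s=P_s$ and $\eta_s=e^{-2s}$. For $u\in\mathcal U$, define
\[
p_0^u=\{(1+\tfrac12P_1u)\gamma_r\}^{\otimes r}\otimes\gamma_{d-r^2}.
\]

By (F1), $p_0^u$ satisfies $\LSI(3)$. Each block has mean of norm at most $1/2$. Gaussian integration by parts bounds the operator norm of $\nabla^2P_1u$ by $\sqrt2a_1^2<1$. Hence $\nabla^2\log(1+\frac12P_1u)\preceq I_r$, so $p_0^u$ is log-concave and belongs to $\mathcal C$.

At time $T_0$, each block has density $1+\frac12P_{1+T_0}u\in[1/2,3/2]$ with respect to $\gamma_r$. By Lemma~\ref{lem:pack}, two such blocks with $u\ne u'$ have squared Hellinger distance at least $c'e^{-2k(1+T_0)}\ge c'd^{-1/4}$, for an absolute $c'>0$. Hellinger affinities multiply over the $r$ blocks. Thus $\TV(p_{T_0}^u,p_{T_0}^{u'})\to1$, uniformly over distinct pairs.

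On the other hand, $\KL(p_0^u\|\gamma_d)\le r\log(3/2)$, while
\[
\log|\mathcal U|\ge\frac1{392}\binom rk-1\ge d^{k/3}
\]
for large $d$. By Fano's inequality, any rule for identifying $u$ from $n\le d^{k/4}$ samples errs with probability $1-o(1)$. So the worst-case expected total variation error is at least $1/2-o(1)$. Since $k$ is of order $\log d$, the claim follows.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\begin{enumerate}[label=(F\arabic*)]
\item \citep[Chapters 4 and 5]{bgl} The following hold.
\begin{itemize}
\item An $\alpha$-strongly log-concave measure satisfies $\LSI(1/\alpha)$.
\item $\LSI(A)$ implies a Poincar\'e inequality with constant $A$. Both inequalities are preserved under products.
\item The image of an $\LSI(A)$ measure under an $\ell$-Lipschitz map satisfies $\LSI(\ell^2A)$.
\item Reweighting by a positive function whose supremum is at most $\kappa$ times its infimum multiplies the log-Sobolev constant by at most $\kappa$.
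\end{itemize}
\item \citep{ams} If $\nu$ satisfies $\LSI(A)$, $f$ is $1$-Lipschitz and $0\le\lambda<1/(2A)$, then
\[
\int e^{\lambda f^2}\dd\nu\le\exp\Big(\frac\lambda{1-2A\lambda}\int f^2\dd\nu\Big).
\]
\item \citep{ov,bgl} Let $\pi$ satisfy $\LSI(A)$ and have a smooth positive density with Lipschitz score. Then $W_2^2(\nu,\pi)\le2A\,\KL(\nu\|\pi)$ for every $\nu$. The laws $\nu_u$ of the solution to $\mathrm dY_u=\nabla\log\pi(Y_u)\dd u+\sqrt2\dd B_u$ satisfy $\KL(\nu_u\|\pi)\le e^{-2u/A}\KL(\nu_0\|\pi)$.
\item \citep{yatracos,dl} Let $f_1,\dots,f_N$ be probability densities, and let $\mathcal S$ consist of the sets $\{f_i>f_j\}$. Given a probability measure $\bar q$, let $\hat q$ be the $f_i$ minimizing $\max_{S\in\mathcal S}|\int_Sf_i-\bar q(S)|$. Then every probability density $q$ satisfies
\[
\|\hat q-q\|_{L^1}\le3\min_i\|f_i-q\|_{L^1}+4\max_{S\in\mathcal S}\Big|\bar q(S)-\int_Sq\Big| .
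\]
\end{enumerate}

\end{document}
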